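# Exact Approximation Thresholds for Gap Functions and Error Bounds of Polyhedral Variational Inequalities on Hyperbolic Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study the cost of evaluating the regularized gap function $f_\alpha$ that Li, Zhou and Huang introduced on Hadamard manifolds. We consider a single-valued vector field $F$ and a point $x$ of a polyhedral feasible set in the hyperbolic space of curvature $-1$, whose dimension is part of the input. For each fixed rational value of $a=\alpha\|F(x)\|>0$, we give an explicit threshold $\Gamma(a)$: the number $f_\alpha(x)$ can be approximated in polynomial time within every larger factor and, unless P = NP, within no smaller one. The threshold equals $1$ exactly when $a\le a_*\approx2.124$, and it is asymptotic to $\gamma a$ with $\gamma\approx0.291$. The hard instances are strongly monotone and have an explicitly known solution. For modulus of strong monotonicity $1/\alpha$, we also find the exact threshold for matching the associated global error bound by a polynomial-time bound that uses $F$ only at $x$.

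**Keywords** Hadamard manifold · Generalized mixed variational inequality · Gap function · Global error bound · Hardness of approximation

**Mathematics Subject Classification** 58E35 · 90C33 · 68Q17

## 1 Introduction

A gap function turns a variational inequality into a minimization problem, and an error bound turns its value at a trial point into an estimate of the distance to the solution. Both uses presuppose that this value can be computed. In linear spaces, the regularized gap function of Fukushima [1] costs one projection, which over a polyhedron is a convex quadratic program. Unconstrained, mixed and set-valued versions were developed in [2–4].

Li, Zhou and Huang [5] carried this theory to generalized mixed variational inequalities on Hadamard manifolds. They introduced a regularized gap function $f_\alpha$ and its Moreau–Yosida regularization $\varphi_{f,\alpha,\lambda}$, and they proved global error bounds whose constants do not depend on the curvature. It is natural to ask whether these results can be made computationally effective, as they are in linear spaces.

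On a curved manifold, the maximization that defines $f_\alpha$ is no longer a projection. Kristály et al. [6] showed that the functions $y\mapsto\langle u,\exp_x^{-1}y\rangle$ are all affine only in the flat case. The same subproblem is the basic step of Riemannian proximal gradient methods [7, 8], and Roux et al. [9] remark that it might be computationally hard. The curvature-dependent lower bounds in [10–12] count oracle calls for convex minimization and do not address it. We know of no earlier hardness result for this subproblem.

In this paper, we determine its approximability for polyhedral constraints on the hyperbolic spaces $\mathbb H^n$ of curvature $-1$, with $n$ part of the input. The answer depends only on $a=\alpha\|F(x)\|$, through

$$\Gamma(a):=\sup_{0<\tau\le r\le a}\frac{2a\,r\coth r\,\tanh\tau-r^2}{2a\tau-\tau^2},\qquad a_*:=\min_{r>0}\frac{r\sinh 2r}{\sinh 2r-2r},\qquad \gamma:=\max_{\tau>0}\frac{\tanh^2\tau}{2\tau}.$$

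Numerically, $a_*\approx2.124$ and $\gamma\approx0.291$. For fixed rational $a>0$ and feasible $x$, with data given in Klein coordinates adapted to $x$ and $F(x)$, we prove the following.

(i) The value $f_\alpha(x)$ can be approximated in polynomial time within every factor above $\Gamma(a)$ and, unless P = NP, within no factor below it (Theorems 3.2 and 3.3). One has $\Gamma(a)=1$ iff $a\le a_*$, and $\gamma a\le\Gamma(a)\le\gamma a+5/2$.

(ii) The lower bound persists for a finite Lipschitz convex term, with all hypotheses of the error bounds in [5] satisfied. It also holds for $\varphi_{f,\alpha,\lambda}$ when $\lambda$ is large. For an arbitrary convex term, a geodesically convex program gives $f_\alpha(x)$ within the factor $\max\{1,a/a_*\}$ (Theorem 3.1).

(iii) Changing the gap function does not remove the obstruction. For modulus of strong monotonicity $1/\alpha$, polynomial-time error bounds that use $F$ only at $x$ can match the squared-distance bound of [5] within every factor above an explicit $\Lambda(a)\ge\gamma a$. Unless P = NP, they cannot match it within any smaller factor (Theorem 4.1).

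We borrow two ingredients. The first is the use of the Klein model to bring Euclidean algorithms to hyperbolic problems, as in [13]. The second is the hardness of norm maximization over polytopes [14]; hardness within every constant factor is due to Brieden [15]. What is new is the reduction to the gap function, the matching algorithms and the exact constants.

Section 2 collects definitions and elementary estimates. Section 3 treats the evaluation of gap functions, and Sect. 4 treats computable error bounds.

## 2 Preliminaries

The geometric facts quoted in this section can be found in [16, 17]. Let $M$ be a Hadamard manifold, let $\phi:M\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, and let $F$ be a vector field with non-empty compact values. The problem studied in [5] is to find $x^*\in M$ such that

$$\exists u^*\in F(x^*):\quad\langle u^*,\exp_{x^*}^{-1}y\rangle+\phi(y)-\phi(x^*)\ge0,\quad\forall y\in M.\tag{1}$$

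For $\alpha,\lambda>0$, the gap functions of [5] can be written as

$$G_\alpha(x;u):=\sup_{y\in M}\Big\{-\langle u,\exp_x^{-1}y\rangle+\phi(x)-\phi(y)-\frac1{2\alpha}d^2(x,y)\Big\},$$

$$f_\alpha(x):=\inf_{u\in F(x)}G_\alpha(x;u),\qquad\varphi_{f,\alpha,\lambda}(x):=\inf_{z\in M}\{f_\alpha(z)+\lambda d^2(x,z)\}.$$

Except in Theorem 3.1(ii), $F$ is single-valued below. We write $\delta_K$ for the indicator function of a set $K$.

**Definition 2.1** The vector field $F$ is strongly monotone with modulus $\mu>0$ iff

$$\langle F(x),\exp_x^{-1}y\rangle+\langle F(y),\exp_y^{-1}x\rangle\le-\mu d^2(x,y),\quad\forall x,y\in M.$$

**Proposition 2.1** [16, 17] *On a Hadamard manifold:*

- (i) *each mapping $\exp_x^{-1}:M\to T_xM$ is non-expansive;*
- (ii) *each vector field $y\mapsto-\exp_y^{-1}w$ is smooth and strongly monotone with modulus $1$;*
- (iii) *the distance to a non-empty closed convex set is a convex function.*

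We use the Klein model $\mathbb H^n=\{y\in\mathbb R^n:|y|<1\}$, $n\ge2$, where $|\cdot|$ is the Euclidean norm. Its geodesics are the chords, so its convex sets are the Euclidean convex subsets of the ball. The metric is Euclidean at the origin $o$ and diagonal at the points of the first coordinate axis. Moreover,

$$r(y):=d(o,y)=\operatorname{artanh}|y|,\qquad\exp_o^{-1}y=c(r(y))\,y,$$

where $c(r):=r\coth r$ and $c(0):=1$.

After an isometry, the evaluation point is $o$ and $\alpha F(o)=-ae_1$ with $a\ge0$. Put

$$\psi_a(t,r):=a\,t\,c(r)-\frac{r^2}2,\qquad\Psi_a(y):=a\langle e_1,\exp_o^{-1}y\rangle-\frac{r(y)^2}2=\psi_a(y_1,r(y)).$$

If $\theta$ is the angle between $y$ and $e_1$, then $\Psi_a=ar\cos\theta-r^2/2$. For a closed convex set $K\ni o$ and $\phi=\delta_K$, we have

$$\alpha f_\alpha(o)=V_a(K):=\max_{y\in K}\Psi_a(y).\tag{2}$$

**Definition 2.2** A *polyhedron* is a set $K=\{y\in\mathbb H^n:Ay\le b\}$ containing $o$, given by $n$ and the rational data $A,b$. For $C\ge1$, a *$C$-approximation* of a nonnegative function $V(K)$ is a deterministic polynomial-time algorithm that returns a rational number in $[V(K)/C,\,V(K)]$.

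In all computational statements, $a$ and $\alpha$ are fixed positive rationals.

**Lemma 2.1** *The function $c$ is increasing, and $\max\{1,r\}\le c(r)\le1+\min\{r,r^2/3\}$. If $t\ge0$ and $0\le r_1\le r\le r_2$, then*

$$\psi_a(t,r)\ge\min\{\psi_a(t,r_1),\psi_a(t,r_2)\}.\tag{3}$$

*Proof* The first assertions follow from

$$c(r)=r+\frac{2r}{e^{2r}-1}=1+\sum_{j\ge1}\frac{2r^2}{r^2+\pi^2j^2}.$$

The series also shows that $\psi_a(t,r)$ is a concave function of $r^2$, which gives (3). □

Note that $\psi_a(\tanh\tau,\tau)=a\tau-\tau^2/2$. Thus $\Gamma(a)$ is the supremum of $\psi_a(\tanh\tau,r)/\psi_a(\tanh\tau,\tau)$ over $0<\tau\le r\le a$.

For $0<\tau\le a$, let $\rho_a(\tau)\in[\tau,a]$ be the positive solution of $\rho\tanh\rho=a\tanh\tau$. Then

$$2\psi_a(\tanh\tau,\rho_a(\tau))=\rho_a(\tau)^2.\tag{4}$$

We define

$$\Lambda(a):=\sup_{0<\tau\le a}\frac{\rho_a(\tau)^2}{2a\tau-\tau^2}.$$

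**Proposition 2.2** *For every $a>0$:*

- (i) *$\Gamma(a)=1$ iff $a\le a_*$;*
- (ii) *$\max\{1,\gamma a\}\le\Lambda(a)\le\Gamma(a)\le\gamma a+5/2$.*

*Proof* (i) We have $c(r)/c'(r)=r\sinh2r/(\sinh2r-2r)$. This function exceeds $r$ and tends to $+\infty$ at both ends of $(0,\infty)$. Hence it attains its minimum $a_*$ at some $r_*<a_*$. For $r\ge\tau>0$,

$$\partial_r\psi_a(\tanh\tau,r)=a\tanh\tau\,c'(r)-r\le\tanh r\,\big(ac'(r)-c(r)\big),$$

with equality at $r=\tau$. If $a\le a_*$, this derivative is never positive, so $\Gamma(a)=1$. If $a>a_*$, it is positive at $r=\tau=r_*<a$, so $\Gamma(a)>1$.

(ii) The choice $\tau=a$ gives $\Lambda(a)\ge1$, and (4) gives $\Lambda(a)\le\Gamma(a)$. Since $\rho_a(\tau)\ge a\tanh\tau$, we have $\Lambda(a)\ge a\tanh^2\tau/(2\tau)$ for $\tau\le a$. For $\tau>a$, the right-hand side is less than $1$. Hence $\Lambda(a)\ge\gamma a$.

Finally, let $0<\tau\le a$ and $t=\tanh\tau$. From $c(r)\le1+r$, we get $2\psi_a(t,r)\le2at+a^2t^2$. Therefore,

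$$\frac{2\psi_a(t,r)}{\tau(2a-\tau)}\le2+\frac{at^2}2\Big(\frac1\tau+\frac1{2a-\tau}\Big)\le\gamma a+\frac52.$$

This completes the proof. □

We need two results from complexity theory.

**Proposition 2.3** [18] *Linear programs and convex quadratic programs with rational data can be solved exactly in polynomial time.*

A *label cover instance* consists of a bipartite graph with non-empty edge set $\mathcal E$, a finite alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in\mathcal E$. A labeling $l$ of the vertices satisfies the edge $e=(i,j)$ iff $\pi_e(l(i))=l(j)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling. The PCP theorem and the parallel repetition theorem give the following.

**Proposition 2.4** [19, 20] *For every $\delta\in(0,1)$, there is an alphabet for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\delta$.*

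## 3 Evaluation of Gap Functions on Hyperbolic Spaces

In this section, we first determine when the inner problem is convex. We then give an approximation algorithm and a matching lower bound.

**Theorem 3.1** *Let $M=\mathbb H^n$, $n\ge2$.*

- (i) *For $a\ge0$, the function $-\Psi_a$ is convex on $M$ iff $a\le a_*$.*
- (ii) *Let $F$ and $\phi$ be as in (1), let $\phi(x)<\infty$, and put $a=\alpha\max_{u\in F(x)}\|u\|$ and $\beta=\alpha/\max\{1,a/a_*\}$. Then the function maximized in $G_\beta(x;u)$ is concave for each $u\in F(x)$, and*

$$f_\beta(x)\le f_\alpha(x)\le\max\{1,a/a_*\}\,f_\beta(x).$$

*Proof* (i) The function $\Psi_a$ is smooth, so it suffices to examine its Hessian away from $o$. In polar coordinates, the metric is $dr^2+\sinh^2r\,g_S$, where $g_S$ is the metric of the unit sphere. On that sphere, $\cos\theta$ has Hessian $-\cos\theta\,g_S$ and gradient of length $\sin\theta$. Hence, for $\ell=r\cos\theta$ and $X\perp\partial_r$,

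$$\operatorname{Hess}\ell(\partial_r,\partial_r)=0,\qquad\operatorname{Hess}\ell(\partial_r,X)=(1-c)\,X(\cos\theta),\qquad\operatorname{Hess}\ell(X,X)=c'\cos\theta\,\|X\|^2,$$

where $c=c(r)$ and $|X(\cos\theta)|\le\sin\theta\,\|X\|/\sinh r$. The Hessian of $r^2/2$ has eigenvalue $1$ along $\partial_r$ and eigenvalue $c$ on $\partial_r^\perp$. For $Y=\xi\partial_r+X$, it follows that

$$\begin{aligned}\operatorname{Hess}(-\Psi_a)(Y,Y)&=\xi^2+2a(c-1)\,\xi\,X(\cos\theta)+(c-ac'\cos\theta)\|X\|^2\\&\ge\Big[c-ac'\cos\theta-\frac{a^2(c-1)^2}{\sinh^2r}\sin^2\theta\Big]\|X\|^2.\end{aligned}\tag{5}$$

Taking $\theta=0$ and $\xi=0$ in the equality, we see that convexity forces $ac'\le c$ for all $r>0$, that is, $a\le a_*$.

Conversely, let $a\le a_*$, so that $0\le ac'\le c$. Since $\sinh2>3.6$, we have $a_*\le\sinh2/(\sinh2-2)<9/4$, and hence $a^2<6$. The quotient $(c-1)^2/c$ increases with $c\ge1$. From $c\le1+r^2/3$ and $\sinh^2r\ge r^2(1+r^2/3)$, we obtain

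$$\frac{(c-1)^2}{c\,\sinh^2r}\le\frac{r^2/9}{(1+r^2/3)^2}\le\frac1{12}.$$

Thus the bracket in (5) is at least $c\,\big(1-\max\{\cos\theta,0\}-\tfrac12\sin^2\theta\big)\ge0$.

(ii) Concavity follows from (i), because $\beta\|u\|\le a_*$. Clearly $G_\beta\le G_\alpha$. For the other inequality, we use the usual scaling argument. Given $y=\exp_xv$, put $\nu=\beta/\alpha$ and $y'=\exp_x(\nu v)$. By the convexity of $\phi$,

$$G_\beta(x;u)\ge-\nu\langle u,v\rangle+\phi(x)-\phi(y')-\frac{\nu^2\|v\|^2}{2\beta}\ge\nu\Big[-\langle u,v\rangle+\phi(x)-\phi(y)-\frac{\|v\|^2}{2\alpha}\Big].$$

Taking the supremum over $y$ and then the infimum over $u$ completes the proof. □

For polyhedra, we search among the least-norm points of the slices $\{y_1=t\}$. Given $K$, define

$$P:=\{y\in[-1,1]^n:Ay\le b\},\qquad t_0:=\max_{y\in P}y_1\ge0.$$

For $0\le t\le t_0$, let $z(t)$ be the point of least Euclidean norm in $P\cap\{y_1=t\}$. By Proposition 2.3, $t_0$ is computable in polynomial time, and so is $z(t)$ for rational $t$.

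**Lemma 3.1** *Suppose that $t_0>0$, and put*

$$V_0:=\frac{a\min\{1,a\}\,t_0^2}{2n},\qquad t_{\min}:=\frac{V_0}{a(1+a)}.$$

*Then $V_a(K)\ge V_0$. Every maximizer $y^*$ in (2), with angle $\theta^*$ to $e_1$, satisfies $r(y^*)\le a\cos\theta^*$ and $y_1^*\ge t_{\min}$.*

*Proof* Take $y^0\in P$ with $y_1^0=t_0$. Then $t_0\le|y^0|\le\sqrt n$. The ray through $y^0$ has $\cos\theta\ge t_0/\sqrt n$. Its point at distance $\sigma=\min\{1,a\}t_0/\sqrt n$ from $o$ lies in $K$, because $\tanh\sigma\le t_0$. Hence

$$V_a(K)\ge a\sigma t_0/\sqrt n-\sigma^2/2\ge V_0.$$

Optimality of $y^*$ on the segment $[o,y^*]$ gives $r(y^*)\le a\cos\theta^*$. Finally, $V_0\le ay_1^*c(r(y^*))\le a(1+a)y_1^*$. □

Suppose that $t_0>0$. For a fixed rational $\eta\in(0,1)$, let $t_j:=(1-\eta)^jt_0$ for $0\le j\le J$, where $J$ is the first index with $t_J\le t_{\min}$. This grid has polynomial size, and

$$\text{for each }t\in[t_{\min},t_0]\text{ there is }j\text{ with }(1-\eta)t\le t_j\le t.\tag{6}$$

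We also fix a rational $R\in(\tanh a,1)$. At rational points with $|y|\le R$, the formulas

$$c(r(y))=\sum_{k\ge0}\frac{|y|^{2k}}{2k+1},\qquad r(y)^2=|y|^2c(r(y))^2\tag{7}$$

allow us to evaluate $\Psi_a(y)$ to polynomially many digits in polynomial time.

**Theorem 3.2** *For every rational $a>0$ and every $C>\Gamma(a)$, the function $V_a$ has a $C$-approximation on polyhedra.*

*Proof* If $t_0=0$, then $V_a(K)=0$. Otherwise, compute the points $z(t_j)$ and keep those of norm at most $R$; they belong to $K$. Evaluate $\Psi_a$ at each of them from below, with error at most $\eta V_0$, and return the largest result $W$. Then $W\le V_a(K)$. We choose $\eta$ so small that

$$\frac{1-\eta\cosh^2a}{\Gamma(a)}-\eta\ge\frac1C.$$

Let $y^*$ be a maximizer and put $r^*=r(y^*)\le a$. By Lemma 3.1 and (6), there is $j$ with $(1-\eta)y_1^*\le t_j\le y_1^*$. Put $y'=(t_j/y_1^*)y^*\in K$ and $r'=r(y')$. The mean value theorem gives

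$$r^*-r'\le\cosh^2a\,(|y^*|-|y'|)\le\eta\,r^*\cosh^2a.$$

Along a ray from $o$, the function $\Psi_a$ is concave in $r$ and vanishes at $r=0$. Therefore,

$$\psi_a(t_j,r')=\Psi_a(y')\ge(1-\eta\cosh^2a)V_a(K)>0.$$

Let $\tau=\operatorname{artanh}t_j$. Since $t_j\le|z(t_j)|\le|y'|$, we have $0<\tau\le r(z(t_j))\le r'\le a$. In particular, $z(t_j)$ is kept. By (3) and the definition of $\Gamma$,

$$\Psi_a(z(t_j))\ge\min\{\psi_a(t_j,\tau),\psi_a(t_j,r')\}\ge\frac{\psi_a(t_j,r')}{\Gamma(a)}.$$

Hence $W\ge V_a(K)/C$. This completes the proof. □

We turn to the lower bound. The next lemma is a normalized form of the known inapproximability of norm maximization [15]. We include a proof, which uses the encoding of two-prover games by quadratic programs found in [21].

**Lemma 3.2** *Fix a rational $\varepsilon\in(0,1)$. Consider polytopes $Q$, given by rational inequalities, such that $0\in Q$ and $|q|\le1+\varepsilon$ on $Q$. It is NP-hard to distinguish between the following cases:*

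- (Y) *$Q$ contains a unit vector;*
- (N) *$|q|\le\varepsilon$ for all $q\in Q$.*

*Proof* Apply Proposition 2.4 with $\delta=\varepsilon^2/4$. Replacing the instance by $|\mathcal E|$ disjoint copies, we may assume that it has $k^2$ edges for an integer $k$. Let $N$ be its number of vertices and $\mathrm{val}$ its value. Let $Q_0$ consist of the vectors $(\xi,\zeta)\ge0$ such that, for all vertices $i$, edges $e=(i,j)$ and labels $\sigma$,

$$\sum_{\sigma'}\xi_{i,\sigma'}\le1,\qquad\zeta_{e,\sigma}\le\xi_{j,\sigma},\qquad\zeta_{e,\sigma}\le\sum_{\sigma'\in\pi_e^{-1}(\sigma)}\xi_{i,\sigma'}.$$

Given such a vector, label the vertices independently, giving $i$ the label $\sigma$ with probability at least $\xi_{i,\sigma}$. Comparison with the expected number of satisfied edges yields

$$|\zeta|^2\le\sum_{e=(i,j)}\sum_\sigma\xi_{j,\sigma}\sum_{\sigma'\in\pi_e^{-1}(\sigma)}\xi_{i,\sigma'}\le k^2\,\mathrm{val}.$$

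If $\mathrm{val}=1$, a satisfying labeling gives a $0$–$1$ point of $Q_0$ with $|\zeta|=k$. Put

$$Q:=\Big\{\Big(\frac{\varepsilon\xi}{2N},\frac\zeta k\Big):(\xi,\zeta)\in Q_0\Big\}.$$

Since $|\xi|\le N$, all norms on $Q$ are at most $\varepsilon/2+\sqrt{\mathrm{val}}$. If $\mathrm{val}=1$, the convex set $Q$ contains $0$ and a point of norm at least $1$, and hence a unit vector. □

**Lemma 3.3** *Let $t,s>0$ be rational with $t^2+s^2<1$ and $\tau:=\operatorname{artanh}t<a$. Put $r=\operatorname{artanh}\sqrt{t^2+s^2}$, and let $\Omega>a\tau-\tau^2/2$. Then there is a rational $\varepsilon\in(0,1)$ such that, for each $Q$ as in Lemma 3.2,*

$$K_Q:=\{(\nu t,\nu sq):0\le\nu\le1,\ q\in Q\}$$

*is a compact polyhedron, computable in polynomial time, with $te_1\in K_Q\subseteq\{y_1\le t\}$. Moreover:*

- (i) *in case (Y), $K_Q$ contains a point $\hat y$ with $\hat y_1=t$ and $r(\hat y)=r$;*
- (ii) *in case (N), $V_a(K_Q)\le\Omega$.*

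*Proof* Take $\varepsilon$ with $t^2+(1+\varepsilon)^2s^2<1$, so that $K_Q$ is a compact subset of the open ball. If $Q=\{q:A'q\le b'\}$, then, since $Q$ is bounded,

$$K_Q=\{(y_1,\bar y):0\le y_1\le t,\ tA'\bar y\le sy_1b'\}.$$

For (i), take $\hat y=(t,sq)$ with $|q|=1$. In case (N),

$$V_a(K_Q)\le\max\Big\{\psi_a\big(t',\operatorname{artanh}\sqrt{t'^2+s'^2}\big):0\le t'\le t,\ 0\le s'\le\varepsilon s\Big\}.$$

The right-hand side depends neither on $Q$ nor on the dimension. As $\varepsilon\downarrow0$, it tends to $\max_{0\le\sigma\le\tau}(a\sigma-\sigma^2/2)=a\tau-\tau^2/2$. This gives (ii) for small $\varepsilon$. □

**Theorem 3.3** *Let $a>a_*$ and $\alpha>0$ be rational, and let $1\le C<\Gamma(a)$. On each $\mathbb H^n$, put $w=(\tanh a)e_1$ and $F(y)=-\alpha^{-1}\exp_y^{-1}w$. Unless P = NP, none of the following functions of a compact polyhedron $K$ has a $C$-approximation:*

- (i) *$f_\alpha(o)$ for $\phi=\delta_K$;*
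- (ii) *$f_\alpha(o)$ for $\phi=(a/\alpha)\,d(\cdot,K)$;*
- (iii) *$\varphi_{f,\alpha,\lambda}(o)$ for $\phi$ as in (ii) and any fixed $\lambda\ge\lambda_0$, where $\lambda_0$ depends only on $a$, $\alpha$ and $C$.*

*This holds even on instances for which the unique solution of (1) is $te_1$, with a rational $t$ depending only on $a$ and $C$.*

*Proof* Since $\Gamma(a)>C\ge1$, there are $0<\tau<r\le a$ with $\psi_a(\tanh\tau,r)>C(a\tau-\tau^2/2)$. A small perturbation preserves this inequality and $\tau<a$, and makes $t=\tanh\tau$ and $s=\sqrt{\tanh^2r-t^2}$ positive rationals. Choose rationals $\Omega$ and $T$ with

$$C(a\tau-\tau^2/2)<C\Omega<T<\psi_a(t,r),$$

and let $K=K_Q$ be given by Lemma 3.3. We show that each of the three quantities is at least $T/\alpha$ in case (Y) and at most $\Omega/\alpha$ in case (N). Comparing the output of a $C$-approximation with $\Omega/\alpha$ would then distinguish the two cases of Lemma 3.2.

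(i) Since $\alpha F(o)=-ae_1$, both bounds follow from (2) and Lemma 3.3.

(ii) Put $h(y)=\|\exp_o^{-1}y-ae_1\|$ and $m=\min_Kh\le a$, so that $2\Psi_a=a^2-h^2$. By Proposition 2.1(i), $h(y)\ge m-d(y,K)$. Therefore,

$$\tfrac12h(y)^2\ge\tfrac12m^2+m(h(y)-m)\ge\tfrac12m^2-a\,d(y,K).$$

It follows that $\alpha f_\alpha(o)=\sup_y\{\Psi_a(y)-a\,d(y,K)\}=V_a(K)$, as in (i).

(iii) In case (N), we have $\varphi_{f,\alpha,\lambda}(o)\le f_\alpha(o)\le\Omega/\alpha$. In case (Y), since $\phi(z)\ge0=\phi(\hat y)$,

$$\alpha f_\alpha(z)\ge H(z):=\langle\exp_z^{-1}w,\exp_z^{-1}\hat y\rangle-\tfrac12d^2(z,\hat y),\qquad H(o)=\psi_a(t,r)>T.$$

An orthogonal map fixing $e_1$ moves $\hat y$ to $(t,s,0,\dots,0)$ and $z$ into the span of $e_1,e_2,e_3$. Thus $H(z)$ is the value of one fixed continuous function on $\mathbb H^3$, at a point whose distance from $o$ is $d(o,z)$. Hence there is $d_0>0$, independent of the instance, such that $H(z)\ge T$ whenever $d(o,z)\le d_0$. Put $\lambda_0=T/(\alpha d_0^2)$. Since $f_\alpha\ge0$, we obtain $\varphi_{f,\alpha,\lambda}(o)\ge T/\alpha$ for all $\lambda\ge\lambda_0$.

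It remains to check that $x^*=te_1$ solves (1). The vector $F(x^*)$ is a negative multiple of $e_1$ and has length $(a-\tau)/\alpha$. For $y\in K$, the vector $\exp_{x^*}^{-1}y$ is a nonnegative multiple of $y-x^*$, whose first coordinate is nonpositive. Since the metric at $x^*$ is diagonal, $\langle F(x^*),\exp_{x^*}^{-1}y\rangle\ge0$ on $K$. By Proposition 2.1(i),

$$\langle F(x^*),\exp_{x^*}^{-1}y\rangle\ge-\frac a\alpha\,d(y,K),\quad\forall y\in\mathbb H^n.$$

Thus $x^*$ solves (1) for both choices of $\phi$, and strong monotonicity gives uniqueness. This completes the proof. □

*Remark 3.1* In parts (ii) and (iii), $\phi$ is finite, convex and Lipschitz, while $F$ is smooth and strongly monotone with modulus $\mu=1/\alpha$. In particular, $F$ is $\phi$-strongly pseudomonotone and $\alpha>1/(2\mu)$. Hence the hypotheses of Lemmas 3.2 and 4.1 and Theorems 3.1 and 4.1 of [5] all hold.

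*Remark 3.2* By rescaling, the results hold in curvature $-\kappa$ with $a=\sqrt\kappa\,\alpha\|F(x)\|$. Theorem 3.3(i) also passes to Hadamard manifolds containing these spaces as complete totally geodesic submanifolds, because (2) involves only the restriction of $\exp_o^{-1}$ to $K$. One example is the cone of positive definite matrices of order $n+1$ with the metric $\operatorname{tr}(X^{-1}UX^{-1}V)$. Its elements lying in $O(n,1)$ form such a submanifold, with $\kappa=1/8$.

The following example shows the mechanism in dimension two. It also shows that the projection of $w=\exp_o(-\alpha F(o))$, the test point used in Lemma 3.2 of [5], does not achieve the optimal factor in general.

*Example 3.1* Let $a=20$. Let $K\subset\mathbb H^2$ be the triangle with vertices $o$ and $(4/5,\pm s)$, where the last two are at distance $16$ from $o$. The projection of $w$ onto $K$ is $(4/5,0)$, where $\Psi_a=20\ln3-\frac12\ln^23<21.4$. This point is the midpoint of two vertices at which $\Psi_a>128$.

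Now let $a>0$ be arbitrary, and let $K$ be the ray from $o$ at angle $\theta<\pi/2$ to $e_1$. Then $V_a(K)=\frac12a^2\cos^2\theta$, and the projection $z$ of $w$ satisfies $\tanh r(z)=\tanh a\cos\theta$. As $\theta\uparrow\pi/2$,

$$\frac{V_a(K)}{\Psi_a(z)}\to\frac{a^2}{2a\tanh a-\tanh^2a}>\max\Big\{1,\frac a2\Big\}.$$

By Proposition 2.2, this limit exceeds $\Gamma(a)$ both for $a\le a_*$ and for large $a$.

## 4 Computable Global Error Bounds

In this section, we ask whether some other function can deliver the error bound of [5] in polynomial time. Fix positive rationals $\mu$ and $a$. Let $\alpha=1/\mu$ and $\phi=\delta_K$, where $K$ is a polyhedron. We call $F$ *admissible* iff it is smooth, strongly monotone with modulus $\mu$, and $F(o)=-\mu ae_1$. For such $F$, Lemma 4.1 of [5] reads

$$d^2(o,x^*)\le E(K):=\frac2\mu f_{1/\mu}(o)=2V_a(K).\tag{8}$$

In a Euclidean space, the corresponding bound can be computed exactly by Proposition 2.3.

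**Definition 4.1** A *computable error bound* is a deterministic polynomial-time algorithm that assigns a rational number $B(K)$ to each polyhedron $K$, such that $d^2(o,x^*)\le B(K)$ whenever $x^*$ solves (1) for an admissible $F$.

Like (8), such a bound may use $K$, $\mu$ and $F(o)$, but no other value of $F$. We first identify the solutions compatible with these data. Put

$$D_a:=\{y\in\mathbb H^n:r(y)^2\le a\langle e_1,\exp_o^{-1}y\rangle\}=\{y\in\mathbb H^n:r(y)\tanh r(y)\le ay_1\}.$$

This set is compact, and $r(y)\le a$ on it.

**Lemma 4.1** *A point $y\in K\setminus\{o\}$ solves (1) for some admissible $F$ iff $y\in D_a$.*

*Proof* Write $v=\exp_o^{-1}y$. If $y$ is a solution, then $\langle F(y),\exp_y^{-1}o\rangle\ge0$. Strong monotonicity gives $-\mu a\langle e_1,v\rangle\le-\mu\|v\|^2$, that is, $y\in D_a$.

Conversely, let $y\in D_a$ and put $m=a\langle e_1,v\rangle/\|v\|^2\ge1$. The vector $\mu(mv-ae_1)$ is orthogonal to $v$, so it is tangent at $o$ to the sphere with center $y$. The rotations about $y$ act transitively on this sphere. Hence there is a Killing field $Z$ with $Z(y)=0$ and $Z(o)=\mu(mv-ae_1)$. Define

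$$F(z):=-\mu m\exp_z^{-1}y+Z(z).$$

The inner product of a Killing field with the velocity of a geodesic is constant, so $Z$ contributes zero to the inequality in Definition 2.1. By Proposition 2.1(ii), $F$ is strongly monotone with modulus $\mu m\ge\mu$. Finally, $F(o)=-\mu ae_1$ and $F(y)=0$. □

**Theorem 4.1** *Let $a,\mu>0$ be rational.*

- (i) *If $C>\Lambda(a)$, there is a computable error bound with $B(K)\le C\,E(K)$ for all polyhedra $K$.*
- (ii) *If $0<C<\Lambda(a)$, there is no such bound unless P = NP, even for compact polyhedra.*

*Proof* (i) We use the notation of Lemma 3.1. If $t_0=0$, then $K\cap D_a=\{o\}$, and we return $0$. Otherwise, let $\bar y$ maximize $y_1$ on $K\cap D_a$, and put

$$\bar t=\bar y_1,\qquad\bar\tau=\operatorname{artanh}\bar t,\qquad\bar\rho=\rho_a(\bar\tau).$$

By Lemma 3.1, the maximizers in (2) lie in $D_a$, so $t_{\min}\le\bar t\le\min\{t_0,\tanh a\}$. By Lemma 4.1, $d(o,x^*)\le\bar\rho$ for every admissible $F$. Since $\bar\tau\le r(\bar y)\le\bar\rho$, (3) and (4) give

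$$E(K)\ge2\Psi_a(\bar y)\ge\min\{2a\bar\tau-\bar\tau^2,\bar\rho^2\}\ge\frac{\bar\rho^2}{\Lambda(a)}.\tag{9}$$

It remains to approximate $\bar\rho$ from above. For $0<t\le t_0$, let

$$\chi(t):=\frac{|z(t)|\operatorname{artanh}|z(t)|}{at},$$

with $\chi(t)=+\infty$ if $|z(t)|\ge1$. For $0<\nu\le1$, we have $|z(\nu t)|\le\nu|z(t)|$, and the convexity of $\operatorname{artanh}$ on $[0,1)$ gives $\chi(\nu t)\le\nu\chi(t)$. Consequently, $\chi(t)\le1$ iff $t\le\bar t$.

We test each grid point $t_j$, accepting it if $\chi(t_j)\le1$ and rejecting it if $\chi(t_j)>1+\eta$; either answer is allowed in between. This takes polynomial time: reject if $|z(t_j)|>R$, and otherwise use (7). By (6), the largest accepted $t_j$ is at least $(1-\eta)\bar t$. It is at most $(1+\eta)\bar t$, because $\chi(t_j/(1+\eta))\le1$.

For this $t_j$, let $\hat\rho>0$ solve $\hat\rho\tanh\hat\rho=at_j/(1-\eta)$. Since $\tanh$ is increasing,

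$$\bar\rho\le\hat\rho\le\frac{1+\eta}{1-\eta}\,\bar\rho.$$

Bisection gives a rational $B(K)\in[\hat\rho^2,(1+\eta)\hat\rho^2]$ in polynomial time. This is a valid error bound, and (9) yields

$$B(K)\le\frac{(1+\eta)^3}{(1-\eta)^2}\,\Lambda(a)E(K)\le C\,E(K)$$

for a sufficiently small fixed $\eta$.

(ii) By continuity, there is $\tau\in(0,a)$ such that $t=\tanh\tau$ is rational and $\rho_a(\tau)^2>C(2a\tau-\tau^2)$. Here $\rho_a(\tau)>\tau$. Choose $r\in(\tau,\rho_a(\tau))$ such that $s=\sqrt{\tanh^2r-t^2}$ is rational and $r^2>C(2a\tau-\tau^2)$. Choose $\Omega>a\tau-\tau^2/2$ with $2C\Omega<r^2$, and let $K_Q$ be given by Lemma 3.3.

In case (Y), the point $\hat y$ lies in $K_Q\cap D_a$, because $r\tanh r<at$. Lemma 4.1 then forces $B(K_Q)\ge r^2$. In case (N), we have $B(K_Q)\le C\,E(K_Q)\le2C\Omega<r^2$. Comparing $B(K_Q)$ with a fixed rational number in $(2C\Omega,r^2)$ distinguishes the two cases, so P = NP by Lemma 3.2. This completes the proof. □

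*Remark 4.1* Let $g$ be any rational-valued substitute for $f_{1/\mu}(o)$ that is computable in polynomial time from $K$, $\mu$ and $F(o)$. Suppose that, for some $\sigma>0$ and all polyhedra and admissible fields,

$$\sigma\,\frac\mu2\,d^2(o,x^*)\le g\le f_{1/\mu}(o).$$

Unless P = NP, Theorem 4.1(ii) and Proposition 2.2 give

$$\sigma\le\frac1{\Lambda(a)}\le\frac{\mu}{\gamma\|F(o)\|}.$$

By (8), the function $f_{1/\mu}$ itself has $\sigma=1$. Thus no such substitute retains the curvature-free constant of [5] once $\|F(o)\|>\mu/\gamma$, unless P = NP.

## 5 Conclusions

For polyhedral variational inequalities on hyperbolic spaces, and assuming P ≠ NP, we have found the exact polynomial-time threshold $\Gamma(a)$ for the gap function $f_\alpha$ of [5]. We have also found the exact threshold $\Lambda(a)$ for matching its error bound with $\alpha=1/\mu$ from one value of the vector field. Both thresholds equal $\gamma a+O(1)$. The inner problem is convex for $a\le a_*$, and its value is NP-hard to approximate beyond this point.

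For a general convex term $\phi$, we have not determined the optimal factor. Factors below $\Gamma(a)$ are NP-hard, while a convex program achieves $\max\{1,a/a_*\}$. These bounds have the same transition point and the same linear order of growth, but their slopes are about $0.291$ and $0.471$. Closing this interval remains open.

## References

1. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Math. Program.* **53**, 99–110 (1992)
2. Yamashita, N., Fukushima, M.: Equivalent unconstrained minimization and global error bounds for variational inequality problems. *SIAM J. Control Optim.* **35**, 273–284 (1997)
3. Solodov, M.V.: Merit functions and error bounds for generalized variational inequalities. *J. Math. Anal. Appl.* **287**, 405–414 (2003)
4. Tang, G.J., Huang, N.J.: Gap functions and global error bounds for set-valued mixed variational inequalities. *Taiwan. J. Math.* **17**, 1267–1286 (2013)
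5. Li, X.B., Zhou, L.W., Huang, N.J.: Gap functions and global error bounds for generalized mixed variational inequalities on Hadamard manifolds. *J. Optim. Theory Appl.* **168**, 830–849 (2016)
6. Kristály, A., Li, C., López-Acedo, G., Nicolae, A.: What do 'convexities' imply on Hadamard manifolds? *J. Optim. Theory Appl.* **170**, 1068–1074 (2016)
7. Huang, W., Wei, K.: Riemannian proximal gradient methods. *Math. Program.* **194**, 371–413 (2022)
8. Martínez-Rubio, D., Roux, C., Pokutta, S.: Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. In: *International Conference on Machine Learning* (2024)
9. Roux, C., Martínez-Rubio, D., Pokutta, S.: Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381 (2025)
10. Hamilton, L., Moitra, A.: No-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657 (2021)
11. Criscitiello, C., Boumal, N.: Curvature and complexity: better lower bounds for geodesically convex optimization. arXiv:2306.02959 (2023)
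12. Criscitiello, C.: Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815 (2026)
13. Criscitiello, C., Martínez-Rubio, D., Boumal, N.: Open problem: polynomial linearly-convergent method for geodesically convex optimization? arXiv:2307.12743 (2023)
14. Bodlaender, H.L., Gritzmann, P., Klee, V., van Leeuwen, J.: Computational complexity of norm-maximization. *Combinatorica* **10**, 203–225 (1990)
15. Brieden, A.: Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.* **28**, 201–209 (2002)
16. Sakai, T.: *Riemannian Geometry*. American Mathematical Society, Providence (1996)
17. Bridson, M.R., Haefliger, A.: *Metric Spaces of Non-positive Curvature*. Springer, Berlin (1999)
18. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* **20**(5), 223–228 (1980)
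19. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. *J. ACM* **45**, 501–555 (1998)
20. Raz, R.: A parallel repetition theorem. *SIAM J. Comput.* **27**, 763–803 (1998)
21. Bellare, M., Rogaway, P.: The complexity of approximating a nonlinear program. *Math. Program.* **69**, 429–441 (1995)
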